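# Resource-Constrained Project Scheduling with Time Windows: A Doubly Exponential Lower Bound for Branching with Recalled Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract** Several branch-and-bound algorithms for project scheduling with time lags resolve a resource conflict by letting some jobs wait for the first completion among the others. Fest, Möhring, Stork, and Uetz implement this decision by release dates and repeat it when the conflict recurs. Schwindt keeps it as a disjunctive precedence constraint. We show that both schemes have $2^{2^{\Theta(n)}}$ leaves in the worst case for $n$ jobs, when nodes are not discarded by comparing their start times. The lower bound holds on identical machines with acyclic time lags of $O(n)$ bits, for every choice of conflicts and every search strategy. It survives exact detection of contradicting decisions, exact inclusion tests between the search spaces of two nodes, and time-indexed LP bounds.

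We also analyze the comparison of start times, safeguarded by ordering the children of each node. Used alone, it leaves $T^{\Theta(n)}$ nodes in the worst case for horizons $T\ge n^2$. Combined with recalled decisions, it can lose every feasible schedule. Finally, we give a correct rule based on priority lists which confines the search to $n!$ paths.

## 1 Introduction

In resource-constrained project scheduling with time windows, $n$ jobs compete for renewable resources, their start times are linked by minimal and maximal time lags, and the makespan is to be minimized. *Conflict-based* algorithms start from the earliest schedule that respects the time lags. They look for a period in which a resource is overloaded and branch over the ways to remove the overload.

Bartusch, Möhring, and Radermacher (1988) and De Reyck and Herroelen (1998) do this with ordinary precedence constraints. Every branching orders a new pair of jobs and creates at most $n2^n$ children, so their trees have $2^{O(n^3)}$ nodes. Schwindt (1998) creates fewer children by requiring only that the delayed jobs wait for *some* job that is not delayed. Fest, Möhring, Stork, and Uetz (1998) use the same alternatives but merely raise release dates, which makes each node very cheap.

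To compensate for the information lost in this way, Fest et al. propose two kinds of dominance rules. One compares the start times in two nodes. The other uses the history of a node: a recurring conflict is resolved as before, and paths with contradicting decisions may be abandoned. They note that such contradictions are not easy to detect and implement a partial test. We ask how much rules of this kind could achieve if their computational cost were ignored.

Our main result is that they can leave doubly exponentially many nodes. We construct instances on which the tree has at least $2^{2^{n/6-1}-1}$ leaves, even if all contradictions are detected and a node is discarded whenever its search space is contained in that of a node on another path (Theorem 1). The same bound holds for Schwindt's branching scheme, and it is optimal up to the constant $1/6$. For $66$ jobs it gives $2^{1023}$ leaves, whereas $66!<2^{310}$.

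This bound does not cover the comparison of start times, which we treat separately under the natural safeguard of ordered siblings. That rule gives a singly exponential bound in the input size (Theorem 2), so forgetting decisions can save a full exponential. However, it cannot safely be added to the recall of decisions (Proposition 1). A different use of the history is correct and leaves at most $n!$ paths (Theorem 3).

Exponential lower bounds for branch-and-bound are classical. Chvátal (1980) proved one for knapsack algorithms with dominance tests, and Dey, Dubey, and Molinaro (2021) proved such bounds for general split disjunctions. In project scheduling, Cohen et al. (2026) show experimentally how costly undetected duplicate states are. We know of no earlier doubly exponential bound for the schemes considered here.

It is easy to see that there can be doubly exponentially many ways to choose a waiting job in every minimal forbidden set, as in the preselective policies of Igelmund and Radermacher (1983). A conflict-based algorithm, however, only meets the forbidden sets that occur in its earliest schedules. We force exponentially many of them onto each of many paths while keeping the decisions independent. The construction uses a binary counter, a device familiar from Klee and Minty (1972) and Johnson (1973). The rule in Theorem 3 adapts the linear preselective policies of Möhring and Stork (2000).

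Section 2 describes the branching schemes and pruning rules. Section 3 proves the lower bound, Section 4 examines two ways around it, and Section 5 lists open questions.

## 2 Model and Notation

Jobs $1,\dots,n$ have positive integral processing times $p_j$. Dummy jobs $0$ and $n+1$ mark the start and the end of the project. An integral vector $S$ of start times with $S_0=0$ is *time-feasible* if it satisfies the given time lags $S_j\ge S_i+d_{ij}$. Its makespan is $S_{n+1}$. Inequalities between schedules are point-wise.

A set of jobs is *forbidden* if its total requirement exceeds the availability of some resource. We assume that no single job is forbidden. A *conflict* of $S$ is the set of jobs in process in a period $[t,t+1)$, if this set is forbidden. A time-feasible schedule without conflicts is *feasible*. All our examples use identical machines, that is, one resource of which every job needs one unit.

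The algorithm searches for schedules of makespan at most $T$. For a feasible instance with optimum $C^*$, initially $T\ge C^*$, and $T$ may be lowered to $C-1$ once makespan $C$ has been attained. Thus $T\ge C^*-1$ throughout.

Each node $v$ of the enumeration tree carries a schedule $S(v)$. At the root, this is the least time-feasible schedule. To branch, one selects a conflict $\mathcal A$ of $S(v)$ and creates a child for every maximal non-forbidden subset $\mathcal M\subset\mathcal A$. With $\mathcal N=\mathcal A\setminus\mathcal M$, we call $\mathcal M\to\mathcal N$ a *decision*. A schedule $S$ *obeys* this decision if

$$S_j\ge\min_{i\in\mathcal M}(S_i+p_i)\qquad\text{for all }j\in\mathcal N.\tag{1}$$

The *search space* $\Omega(v)$ consists of the time-feasible schedules of makespan at most $T$ that obey all decisions on the path to $v$. It is closed under point-wise minima. The two schemes differ in the schedule they assign to a child $w$ of $v$.

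- In *disjunctive branching* (Schwindt 1998), $S(w)$ is the least element of $\Omega(w)$.
- In *release-date branching* (Fest et al. 1998), $S(w)$ is the least time-feasible schedule $S\ge S(v)$ with

$$S_j\ge\min_{i\in\mathcal M}(S_i(v)+p_i)\qquad\text{for all }j\in\mathcal N.\tag{2}$$

A node is discarded if its schedule does not exist or has makespan above $T$. Discarded nodes count as leaves. By induction along the path, every $S\in\Omega(v)$ satisfies $S\ge S(v)$ in both schemes.

We allow the following additional rules.

**(R) Recall.** If the selected conflict, or a subset of it, was resolved earlier on the path, repeat that decision instead of branching.

**(B) Bounding.** Discard $v$ if no convex combination of the resource profiles of schedules in $\Omega(v)$ respects the availabilities in all periods.

**(I) Inclusion.** Discard $v$ if $\Omega(v)\subseteq\Omega(w)$ for another node $w$ that is neither an ancestor nor a descendant of $v$.

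Rule (R) is the second dominance rule of Fest et al. (1998, Section 4.2). Rule (B) discards all nodes with an empty search space. It is also at least as strong as the time-indexed LP bound and the associated Lagrangian bound of Möhring, Schulz, Stork, and Uetz (1999), because such a convex combination gives a feasible LP solution.

## 3 The lower bound

### 3.1 Construction of the instances

Fix $m\ge1$. For $k=0,\dots,m$ put

$$L_k=5^{m-k},\qquad \rho_k=L_{k+1}+\dots+L_m,\qquad z_0=2L_0,\qquad z_{k+1}=z_k+3L_k,$$

and let $H=9L_0$. Then $\rho_m=0$, $4\rho_k<L_k$, and $z_k+5L_k\le7L_0$.

The instance $I_m$ has $3m+5$ machines and six jobs on each *level* $k=0,\dots,m$, so $n=6m+6$. Every job has a reference interval, whose length is its processing time.

| Job | Reference interval |
|---|---|
| $g_k$ | $[z_k+2L_k-1,\ z_k+2L_k)$ |
| $a_k,\ b_k$ | $[z_k,\ H)$ |
| $c_k$ | $[0,\ z_k+2L_k-\rho_k)$ |
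| $e_k^0$ | $[0,\ z_k+4L_k)$ |
| $e_k^1$ | $[0,\ z_k+3L_k)$ |

We call the unit jobs $g_k$ *gates*, and the jobs $c_k,e_k^0,e_k^1$ *left jobs*. Level $k$ represents a binary digit, which is set by delaying $a_k$ or $b_k$ past the gate. Job $c_k$ signals a carry. The jobs $e_k^0,e_k^1$ make the digit visible in the conflicts of the levels $l>k$.

The *offset* $u(j)$ of a job is its start time minus its reference start time. Write

$$\mu_k=\max\{u(g_k),\ u(a_k)-L_k,\ u(b_k)-L_k\}.$$

The time lags are the following, for all jobs $j$ and levels $k$:

$$u(j)\ge0,\qquad S_{n+1}\ge H+u(j),\tag{3}$$

$$u(a_k),\,u(b_k),\,u(e_k^0)\ge u(g_k),\qquad u(e_k^1)\ge\max\{u(a_k),u(b_k)\},\tag{4}$$

$$u(g_{k+1})\ge\mu_k\quad(k<m),\qquad u(c_k)\ge\mu_m.\tag{5}$$

These are ordinary start-to-start lags, some of them negative, and all numbers have $O(n)$ bits. Their digraph is acyclic. Hence $I_m$ is feasible: schedule the jobs far apart in a topological order. When we specify a schedule by its offsets, its makespan is $H$ plus the largest offset.

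If all offsets are below $2L_0$, every gate starts in $[2L_0,H)$. We will repeatedly use the following consequence.

$(\ast)$ *If all offsets are below $2L_0$, then at the start of any gate all left jobs have started, and no job $a_l$ or $b_l$ has completed.*

For a level $k$ and binary digits $\beta_0,\dots,\beta_{k-1}$, define

$$F(k,\beta)=\{g_k\}\cup\{a_l,b_l: l\le k\}\cup\{c_l,e_l^0,e_l^1:l\ge k\}\cup\{e_l^{\beta_l}:l<k\}.$$

This set has $3m+6$ elements, so it is a minimal forbidden set. Each decision for it delays exactly one job.

### 3.2 A bound on the optimal makespan

**Lemma 1.** *The optimum of $I_m$ satisfies $C^*\ge H+2L_0$.*

*Proof.* Consider a time-feasible schedule of smaller makespan. By (3), all offsets are below $2L_0$. We show that it has a conflict.

Put $x_k=u(g_k)$ for $k\le m$, and $y=x_{m+1}=\mu_m$. By (5), $x_0\le\dots\le x_{m+1}$. Call level $l$ *open* if $\max\{u(a_l),u(b_l)\}\ge x_l+2L_l$, and *triggered* if $y-x_l\ge\rho_l$. Level $0$ is not open.

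If each of the levels $0,\dots,l$ is open or not triggered, then

$$y-x_{l+1}<\rho_l.\tag{6}$$

This is immediate if $l$ is not triggered. If $l$ is open, then $l\ge1$ and $x_{l+1}\ge x_l+L_l$, while $y-x_l<\rho_{l-1}=L_l+\rho_l$ by induction.

Since (6) fails for $l=m$, there is a first level $k$ that is triggered and not open. Let $t=z_k+x_k+2L_k-1$ be the start of $g_k$. Using $(\ast)$, we find the following further jobs in process at $t$.

- The jobs $a_k,b_k$ have started, because $k$ is not open. For $l<k$, the jobs $a_l,b_l$ start no later than $z_l+x_{l+1}+L_l\le t$, by (5).
- Job $c_k$ completes no earlier than $z_k+2L_k-\rho_k+y>t$, because $k$ is triggered. The other left jobs of levels $l\ge k$ complete no earlier than $z_k+3L_k+x_k>t$.
- For each $l<k$, one of $e_l^0,e_l^1$ is in process. To see this, note that $t<z_l+3L_l+3\rho_l+y$. If $l$ is not triggered, then $y<x_l+\rho_l$. Hence $t<z_l+x_l+4L_l$, and $e_l^0$ has not completed. If $l$ is open, (6) for $l-1$ gives $y<x_l+L_l+\rho_l$. Hence $t<z_l+x_l+5L_l$, and $e_l^1$ has not completed, since its offset is at least $x_l+2L_l$.

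Thus all jobs of some set $F(k,\beta)$ are in process at $t$. □

Consequently, a schedule with all offsets below $2L_0$ has makespan at most $T$ at every stage of the algorithm.

### 3.3 Counting by resource conflicts

Let $\beta=(\beta_0,\dots,\beta_m)$ be a binary vector with $\beta_0=0$, and put $x_k=\sum_{l<k}\beta_lL_l$ for $0\le k\le m+1$. For each $k$ with $\beta_k=1$, choose a job $h_k\in\{a_k,b_k\}$. The associated *counter schedule* has the following offsets:

- every job $c_k$ has offset $x_{m+1}$;
- if $\beta_k=1$, then $h_k$ and $e_k^1$ have offset $x_k+2L_k$;
- all other jobs of level $k$ have offset $x_k$.

Its *value* is $\sum_k\beta_k2^{m-k}$. It is time-feasible, with $\mu_k=x_{k+1}$, and all its offsets are at most $2\rho_0<L_0$.

**Lemma 2.** *A counter schedule is overloaded in exactly one period. This is the period of $g_k$, where $k$ is the largest index with $\beta_k=0$, and the conflict is $F(k,\beta)$.*

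*Proof.* Define the zones $Z_k=[z_k+x_k,\ z_k+x_k+5L_k)$ for $k\le m$, and $Z_{m+1}=\emptyset$. Divide $Z_k$ into five equal parts. For $k<m$, the zone $Z_{k+1}$ is the fourth part if $\beta_k=0$ and the fifth part if $\beta_k=1$.

Measure time from the beginning of $Z_k$. The gate $g_k$ occupies $[2L_k-1,2L_k)$. The jobs $a_k,b_k$ start at $0$, except that $h_k$ starts at $2L_k$ if $\beta_k=1$. Both run beyond $Z_0$. The left jobs start before $Z_0$, and $c_k,e_k^0,e_k^1$ complete at

$$2L_k-\rho_k+x_{m+1}-x_k\in(0,3L_k],\qquad 4L_k,\qquad (3+2\beta_k)L_k,$$

respectively. Therefore level $k$ has at most three jobs in process at any time outside $Z_k$. In the part of $Z_0$ preceding $Z_k$, these are exactly its three left jobs. Within $Z_{k+1}$, its jobs in process are exactly $a_k,b_k,e_k^{\beta_k}$.

It follows that no period outside $Z_0$ is overloaded. In a period of $Z_k\setminus Z_{k+1}$, the other levels occupy at most $3m$ machines. An overload thus requires all six jobs of level $k$. They run together precisely if the period is that of $g_k$, $\beta_k=0$, and $x_{m+1}-x_k\ge\rho_k$. Given $\beta_k=0$, the last condition means $\beta_l=1$ for all $l>k$. In this case the jobs in process form $F(k,\beta)$. □

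We now follow only the decisions that delay $a_k$ or $b_k$ at a conflict $F(k,\beta)$ with $k\ge1$.

**Lemma 3.** *In both schemes, before rules (R), (B), and (I) are applied, these decisions generate a complete binary tree $\mathcal B$ of depth $2^m-1$. A node $v\in\mathcal B$ at depth $d$ carries a counter schedule of value $d$, and $S(v)\in\Omega(v)$.*

*Proof.* At the root all offsets are zero. Suppose the claim holds on the path to a node $v$ at depth $d<2^m-1$. Its conflict is $F(k,\beta)$ with $k\ge1$. Delay $h\in\{a_k,b_k\}$.

The gate $g_k$ attains the minimum in (2), so $h$ receives offset $x_k+2L_k$. By (4), so does $e_k^1$. By (4) and (5), all jobs of levels $l>k$ and all jobs $c_0,\dots,c_m$ must receive offset at least $x_k+L_k$. Their previous offsets were at most $x_k+2\rho_k<x_k+L_k$. These forced changes produce a counter schedule $S'$ of value $d+1$ with $h_k=h$. Since $S'$ is time-feasible, it is the result of release-date branching.

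It remains to show that $S'$ obeys all decisions on its path. Then it is the least element of its search space, and hence also the result of disjunctive branching.

Consider a decision on this path that delayed $h'\in\{a_i,b_i\}$ at a counter schedule with digits $\gamma$. Let $l$ be the first position in which $\gamma$ differs from the digits of $S'$. Since the value has increased, $\gamma_l=0$ and digit $l$ of $S'$ is $1$. Moreover $l\le i$, because $i$ is the last position at which $\gamma$ is zero.

If $l<i$, then $e_l^0\in F(i,\gamma)$. In $S'$, this job completes at the beginning of $Z_{l+1}$, and $h'$ starts in $Z_i\subseteq Z_{l+1}$. If $l=i$, the digits before position $i$ have not changed since the decision. Hence no later decision was taken on level $i$, and $h'$ still starts at the completion of $g_i$. In both cases (1) holds. □

The depth of a node of $\mathcal B$ is determined by $k$ and $\beta_0,\dots,\beta_{k-1}$, and these can be read off from $F(k,\beta)$. Thus the conflicts along any path of $\mathcal B$ are distinct sets of equal cardinality.

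### 3.4 Failure of the pruning rules

The next lemma shows that later decisions never make an earlier choice redundant.

**Lemma 4.** *Let $v\in\mathcal B$ have conflict $F$, let $w\in\mathcal B$ be a proper descendant of $v$, and let $h$ be the job delayed at $v$ on the path to $w$. Then some $Y\in\Omega(w)$ obeys none of the decisions $F\setminus\{j\}\to\{j\}$ with $j\ne h$.*

*Proof.* Write $F=F(k,\beta)$ and $\{h,\bar h\}=\{a_k,b_k\}$. Put $X_0=X_1=0$ and $X_{l+1}=X_l+2L_l$ for $1\le l\le m$. Define $Y$ by the following offsets.

- Gate $g_l$ has offset $X_l$.
- The jobs $a_0,b_0$ have offset $0$, and $\bar h$ has offset $X_k$. All other jobs $a_l,b_l$ have offset $X_l+2L_l$.
- For $1\le l<k$, job $e_l^{1-\beta_l}$ has offset $X_l+2(1-\beta_l)L_l$.
- All other left jobs have offset $2L_0-1$.

Since $X_{m+1}=2\rho_0<2L_0$, these offsets satisfy (3)–(5) and are below $2L_0$.

We check the decisions on the path to $w$. A delayed job other than $\bar h$ starts in $Y$ at the completion of its own gate, so its decisions are obeyed. A decision delaying $\bar h$ belongs to a conflict $F(k,\gamma)\ne F$. Hence $\gamma_l=1-\beta_l$ for some $1\le l<k$. The job $e_l^{\gamma_l}$ belongs to that conflict and completes in $Y$ no later than

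$$z_l+X_l+5L_l=z_{l+1}+X_{l+1}\le z_k+X_k,$$

which is the start of $\bar h$. Therefore $Y\in\Omega(w)$.

Let $t=z_k+X_k+2L_k-1$ be the start of $g_k$ in $Y$. Then

$$t<z_1+5\rho_0\le z_1+2L_0-1.$$

Every left job in $F$ has offset $2L_0-1$ and reference completion time at least $z_1$, so it completes after $t$. The jobs $a_l,b_l$ with $l\le k$, except $h$, start by time $t$. With $(\ast)$, all jobs of $F\setminus\{h\}$ start by time $t$, and all jobs of $F$ complete after $t$. This proves the claim. □

**Lemma 5.** *Rule (B) discards no inner node of $\mathcal B$.*

*Proof.* Let $S=S(v)$ for an inner node $v$. Obtain $S'$ by increasing all offsets by $L_0$. This preserves the time lags and the decisions, and all offsets remain below $2L_0$. Hence $S,S'\in\Omega(v)$.

Let $r(t)$ be the number of jobs in process in $S$ in period $t$, with $r(t)=0$ for $t<0$. By Lemma 2, $r(t)\le3m+5$ except in one period $t^*$, where $r(t^*)=3m+6$. This period lies in $Z_1$, the fourth part of $Z_0$.

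The jobs $g_0$ and $c_0$ complete by the end of the second part of $Z_0$. Thus at $t^*\pm L_0$, level $0$ has at most four jobs in process and every other level at most three. This gives $r(t^*\pm L_0)\le3m+4$. Consequently $\frac12(r(t)+r(t-L_0))\le3m+5$ for all $t$, and the left-hand side is the average resource profile of $S$ and $S'$. □

**Theorem 1.** *Apply release-date branching or disjunctive branching to $I_m$, with any use of rules (R), (B), and (I) and no other additional pruning. For every choice of conflicts, every search strategy, and every valid initial upper bound, the tree has at least*

$$2^{2^m-1}=2^{2^{n/6-1}-1}$$

*leaves. Conversely, on every instance with $n$ jobs, release-date branching with (R) and disjunctive branching produce at most $2^{n2^n}$ leaves.*

*Proof.* By Lemmas 2 and 3, a node of $\mathcal B$ offers only one conflict. By Lemma 1, its makespan never exceeds $T$. Rule (R) does not apply within $\mathcal B$, since no conflict on a path contains an earlier one. Rule (B) is excluded for inner nodes by Lemma 5.

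For (I), let $w\in\mathcal B$, and let $w'$ be another node that is neither an ancestor nor a descendant of $w$. Their last common ancestor $v$ lies in $\mathcal B$, and the two paths delay different jobs at $v$. Lemma 4 gives a schedule in $\Omega(w)\setminus\Omega(w')$.

Hence every inner node of $\mathcal B$ is generated and branched on. The tree therefore contains $2^{2^m-1}$ nodes of equal depth, and at least as many leaves.

For the upper bound, no path branches twice on the same conflict. In release-date branching this is ensured by (R). In disjunctive branching, the jobs of a resolved conflict cannot all run together again, by (1). A path thus has at most $2^n$ branchings, each with at most $2^n$ children. □

### 3.5 Further ingredients

**Corollary 1.** *The lower bound for release-date branching remains valid if one adds the following ingredients of Fest et al. (1998): the revised updates of their Section 3.4, the removal of alternatives in Section 3.6, the tests of Section 4.1, and pruning by their Lemmas 2 and 3.*

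*Proof.* The first revised update omits from the minimum in (2) those jobs that cannot precede the delayed job. Gate $g_k$ can precede $a_k$ and $b_k$, so nothing changes in $\mathcal B$.

The second update skips a start time if the delayed job would be in conflict with the core times of other jobs, that is, with periods in which their time windows force them to run. Such a conflict would be present in the child's counter schedule. The only conflict of that schedule is a minimal forbidden set containing a gate. A gate has no core time, since it has unit length and all offsets can be raised to $2L_0-1$.

Their Section 3.6 removes a decision if $d_{ij}\ge0$ for some $i\in\mathcal N$ and $j\in\mathcal M$, with $d$ transitively closed. For a minimal forbidden set, every time-feasible schedule obeying the decision that delays $i$ then also obeys the one that delays $j$. Lemma 4 excludes this in $\mathcal B$.

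The preprocessing, the consistency test, and the single-machine bound use resources only through forbidden pairs, and $I_m$ has none.

Their Lemma 2 strengthens (1) by restricting $\mathcal M$ to the jobs that attained the minimum when the decision was taken. It discards a path if the resulting constraints are inconsistent. In $\mathcal B$ the gate always attains the minimum. All these constraints hold in the counter schedule of value $2^m-1$, modified so that both $a_k$ and $b_k$ have offset $x_k+2L_k$ for every $k\ge1$. This schedule is time-feasible.

Finally, their Lemma 3 requires a period before the makespan in which no job runs. In a counter schedule, $e_0^0$ and the jobs $a_k,b_k$ cover all these periods. □

## 4 Improving the performance

### 4.1 Comparing start times

The first dominance rule of Fest et al. discards $v$ if $S(w)\le S(v)$ for a node $w$ on another path. They suggest taking $w$ among the siblings of $v$ and of its ancestors, and they warn that two subtrees must not prune each other. We use the natural safeguard.

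**(C) Comparison.** Order the children of every node. Discard $v$ if $S(w)\le S(v)$ for an earlier sibling $w$ of $v$ or of an ancestor of $v$.

Used alone with release-date branching, this is correct. If $S^*\ge S(v)$ is feasible, then some child $w$ of $v$ has $S(w)\le S^*$ (Fest et al. 1998, Lemma 1). The path that always takes the first such child is never cut by (C).

**Theorem 2.** *Consider release-date branching with (C) as the only additional rule, and let $T$ be the initial horizon. At most $(T+1)^n$ nodes are branched on. Conversely, for all $K>q\ge3$ there is an infeasible instance with $n=2q$ jobs, $q$ machines, and $T=2K$ on which every ordering of the children yields at least $\binom{K-q}{q-2}$ leaves.*

*Proof.* Schedules strictly increase along a path. If two nodes on different paths have the same schedule, (C) discards the one below the later child of their last common ancestor. This gives the upper bound.

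For the lower bound, take for each $i=1,\dots,q$ a long job of length $K$ and a unit job, which must start together at a time $s_i\in[i,K]$. At time $t=\max_is_i$, all long jobs and a unit job are in process. If the $s_i$ are distinct, as they are at the root, this is the only conflict.

Delaying the unit job violates its time window. For $t<K$, delaying long job $i$ sets $s_i=t+1$ and keeps the start times distinct. We only need that this child exists for all indices with $s_i<t$.

Call $i$ *frozen* once the path has passed over the child for $i$ in favor of a later sibling. If frozen jobs are never moved, (C) cannot cut the path, because each earlier sibling starts some frozen job later than the path does.

With at least two unfrozen indices, we can take the first child belonging to an unfrozen index. This freezes nothing new. With at least three, we can also take the second such child, which freezes one more index. Hence we may take the second child at any $q-2$ of the first $K-q$ steps. Different choices give different nodes at depth $K-q$. □

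For $T\ge n^2$, the binomial coefficient is at least $(T/n-1)^{n/2-2}$, so the worst case is $T^{\Theta(n)}$. The instance $I_m$ has a valid horizon $T=2^{O(n)}$. Thus (C) solves it with $2^{O(n^2)}$ nodes, although it uses no past decision at all.

### 4.2 Combining comparison and recall

Rule (C) relies on an earlier sibling $w$ to search all schedules $S\ge S(w)$. Under (R), that sibling is only guaranteed to search $\Omega(w)$.

**Proposition 1.** *There is a feasible instance with seven jobs on two machines which release-date branching on the earliest conflict declares infeasible, if (R) and (C) are both applied and the children of the root are suitably ordered.*

*Proof.* Let $T=9$. One job is fixed to $[0,9)$, and two unit jobs are fixed to start at $3$ and $6$. There are four further unit jobs, with

$$S_a\in[0,1],\qquad S_b\in[0,2],\qquad S_{a'}=S_a+3,\qquad S_{b'}=S_b+6.$$

We denote a schedule by $(S_a,S_b)$. The schedule $(1,2)$ is feasible.

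The earliest conflict of the root $(0,0)$ consists of $a$, $b$, and the long job. Order its two time-feasible children as $(1,0),(0,1)$. In the first, $b'$ must be delayed, which gives $(1,1)$. The root conflict recurs, so (R) delays $a$ again and violates its time window. In the second child, $a'$ must be delayed, which also gives $(1,1)$. This node is discarded by (C), because $(1,0)\le(1,1)$. □

Exchanging the time windows of $a$ and $b$ preserves the schedules of the root and its two children but defeats the opposite order. Hence no ordering based on these schedules alone is safe. Fest et al. do not specify their safeguard, and we make no claim about their code.

### 4.3 Consistency with a priority list

A *list* is a linear order of the jobs. It induces a decision for every conflict: scan the jobs of the conflict in list order, and add a job to $\mathcal M$ whenever the result is not forbidden. In the spirit of Möhring and Stork (2000), we require one list to explain a whole path.

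**(L) List rule.** Discard $v$ if no single list induces all decisions on the path to $v$.

**Theorem 3.** *Fix $T$ and apply either scheme with (L) as the only additional rule. For every feasible schedule $S^*$ of makespan at most $T$, the tree contains a feasible schedule $S\le S^*$. The nodes that are not discarded lie on at most $n!$ paths, each of length at most $nT$. The rule can be tested in time polynomial in the input size and the length of the path.*

*Proof.* Order the jobs by their start times in $S^*$. For any conflict, let $j$ be the first job rejected by the scan. All jobs scanned before $j$ belong to $\mathcal M$, and together with $j$ they are forbidden. Since $S^*$ is feasible, one of them completes by time $S_j^*$. Every other job of $\mathcal N$ starts no earlier than $j$, so $S^*$ obeys the induced decision. This is the argument behind Lemma 1 of Fest et al.

Every node $v$ on the path induced by this list therefore has $S^*\in\Omega(v)$ and $S(v)\le S^*$, and none is discarded. Each step increases a start time, so any path of such nodes has length at most $nT$. The induced path must end in a feasible schedule. As each list induces only one path, at most $n!$ paths survive.

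A list induces $\mathcal M\to\mathcal N$ if and only if every $j\in\mathcal N$ forms a forbidden set with the jobs of $\mathcal M$ listed before it. For each job, these conditions are monotone in the set of its predecessors. As for AND/OR precedence constraints (Möhring, Skutella, and Stork 2004), we can thus build a list greedily, appending any job whose conditions are met. If a suitable list exists, its first unplaced job is always eligible, so the procedure cannot get stuck. □

No rule with the first property in Theorem 3 can guarantee fewer than $n!$ paths, because $n$ unit jobs on one machine have $n!$ point-wise minimal feasible schedules. On $I_m$, rule (L) cuts a path of $\mathcal B$ as soon as it has delayed $a_k$ at one conflict and $b_k$ at another. Lemma 4 shows that no inclusion between two search spaces justifies this cut.

## 5 Concluding Remarks

Letting delayed jobs wait for an unspecified job reduces the number of children of a node, but it raises the worst-case size of the tree from singly to doubly exponential. Recalling decisions, detecting contradictions, and testing search spaces for inclusion do not repair this. Comparing start times without recall does, and so does requiring consistency with a priority list.

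These are worst-case results, and they do not conflict with the good benchmark performance reported by Fest et al. They also do not cover planning on the reversed instance, or solvers that learn clauses, such as that of Schutt, Feydy, Stuckey, and Wallace (2010).

The correct constant in the top exponent of Theorem 1 lies between $1/6$ and $1$ and remains open. We have also not determined the worst case of correct schemes that forget some decisions and recall others, nor tested whether the list rule pays off in practice.
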